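\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\SU}{\mathrm{su}}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Obnoxious Facility Location on a Segment: A Short Proof of the Tight Deterministic Bounds for $L_p$ Utilities and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of one obnoxious facility on $[0,1]$ among agents who report their own locations. An agent's utility is her distance from the facility, and her cost is one minus that distance. Chan, Lin and Wang proved that the best approximation ratio of a deterministic strategyproof mechanism, in the worst case over the number of agents, is $(2^p+1)^{1/p}$ for the $L_p$ social utility with $p>0$ and for the $L_p$ social cost with $p\ge1$, and is $2$ when $p=\infty$. Their lower bounds rest on a characterization of all deterministic strategyproof mechanisms. We give a short, self-contained proof that needs no characterization. One lemma, which compares five two-agent profiles, yields all the deterministic lower bounds, and each upper bound follows from two counting inequalities. The same proof covers social costs with $0<p<1$.
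\end{abstract}

\section{Introduction}\label{sec:intro}

In a facility location problem, a planner chooses a site and judges it by its distances to a set of agents. When only the agents know their locations, the planner needs a \emph{strategyproof} (SP) mechanism, under which nobody gains by lying. The basic question is how much this requirement costs in approximation~\cite{PT}.

\paragraph{Obnoxious Facility Location Problems.}
For a landfill or a chemical plant, agents want the site to be far away. On the segment $[0,1]$, a facility at $y$ gives an agent at $x_i$ utility $|x_i-y|$ and cost $1-|x_i-y|$. Taking the $L_p$ norm or quasi norm of either vector gives a family of objectives that includes the total utility, the total cost and the maximum cost.

\paragraph{Mechanism Design for Obnoxious Facility Location Problems.}
The most natural mechanism, \emph{Majority Vote}~\cite{CYZ}, lets the agents vote between the two endpoints. Chan, Lin and Wang~\cite{CLW} showed that it is an optimal deterministic SP mechanism for $L_p$ utilities ($p>0$) and $L_p$ costs ($p\ge1$). For the upper bounds, they pair agents across the midpoint and distinguish cases by the position of the optimum. For the lower bounds, they import the theorem that a deterministic SP mechanism has at most two possible outputs~\cite{IN,FS}. For utilities, they then distinguish cases by the positions of these outputs and by the voting threshold. The imported theorem itself takes several pages to prove. We show that all of these steps can be avoided.

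\subsection{Our Contributions}

The central result of~\cite{CLW} is the set of tight deterministic bounds in its Table~1, that is, its Theorems 1, 2, 7, 10 and 11 together with a result of~\cite{FS} on the minimum utility. We prove all of them from the definitions. Put
\[
\rho_p=(2^p+1)^{1/p}\quad(0<p<\infty),\qquad \rho_\infty=2 .
\]

\begin{maintheorem}
Let $0<p\le\infty$. For any number of agents, Majority Vote is group strategyproof and is a $\rho_p$-approximation for both the $L_p$ social utility and the $L_p$ social cost. For two agents, and more generally for any even number of agents, no deterministic SP mechanism has a smaller ratio for either objective, and none has a finite ratio for the minimum or the geometric mean of the utilities.
\end{maintheorem}

Mechanisms are not assumed to be anonymous or to have finite range. Table~\ref{tab} compares the two proofs.

\paragraph{Social Utility Objectives.}
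The main step is Lemma~\ref{lem:key}. With two agents, every output lies between $a=f(1,1)$ and $b=f(0,0)$. Place the agents just to the left and right of the midpoint of $[a,b]$. One wants $b$ and the other wants $a$, so one of them is disappointed. We show that the other agent can then be moved so that the facility lands almost on top of her. This approximate conclusion suffices, so we never need to determine the range of $f$. For the upper bound, we note that only the minority can gain from moving the facility, by at most $1$ each, while every member of the majority already has utility at least $\frac12$.

The latter argument also shortens the longest proof in~\cite{CLW}, the analysis of a randomized mechanism for $L_p$ utilities with $0<p\le\infty$ (Theorem~\ref{thm:rand}). For $1<p<\infty$, that guarantee concerns the expected $p$-th power of the objective, which is the quantity estimated in~\cite{CLW}; it fails for the expected objective itself. We do not treat the other randomized bounds of~\cite{CLW}.

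\paragraph{Social Cost Objectives.}
The lower bound uses the same lemma, and the upper bound uses the same count. Neither needs convexity, so the restriction to $p\ge1$ in~\cite{CLW} disappears.

\begin{table}[ht]
\centering
\caption{Ingredients of the Deterministic Bounds.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
\textit{Bound} & \textit{Proof in \cite{CLW}} & \textit{Proof here}\\
\midrule
Utility, upper & pairing, three cases, convexity or concavity & counting (Theorem~\ref{thm:su-upper})\\
Utility, lower & characterization, cases on outputs and threshold & Lemma~\ref{lem:key} (Theorem~\ref{thm:su-lower})\\
Minimum, geometric mean & characterization & Lemma~\ref{lem:key} (Theorem~\ref{thm:unbounded})\\
Cost, upper & pairing, three cases, convexity & counting (Theorem~\ref{thm:sc-upper})\\
Cost, lower & characterization & Lemma~\ref{lem:key} (Theorem~\ref{thm:sc-lower})\\
\bottomrule
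\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:model} gives the model and all the incentive arguments. Section~\ref{sec:su} treats utilities, and Section~\ref{sec:sc} treats costs.

\subsection{Related Work}

We mention the work closest to ours. None of it is used as a black box.

\paragraph{Mechanism Design for Obnoxious Facility Location Problems.}
Cheng, Yu and Zhang~\cite{CYZ} introduce Majority Vote and prove that it is group strategyproof with ratio $3$ for the total utility. Our Lemma~\ref{lem:gsp} is the standard incentive argument for such endpoint votes. Ye, Mei and Zhang~\cite{YMZ} consider the sum of squared utilities. Ibara and Nagamochi~\cite{IN} characterize the anonymous deterministic SP mechanisms of finite range. Feigenbaum and Sethuraman~\cite{FS} remove both assumptions, and deduce that $3$ is optimal and that the minimum utility admits no finite deterministic ratio. Related characterizations for single-dipped preferences appear in~\cite{BBM,HD,Man}. Every earlier proof of the tight lower bound that we know, even for $p=1$, goes through a characterization.

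The hard profile in Lemma~\ref{lem:key} is the one used in~\cite{CLW}. Moving a report to an endpoint, and reflecting an available outcome in an agent's location, are both steps in the characterization of~\cite{FS}. Our contribution is to reach the hard profile with these steps directly.

\paragraph{$L_p$-norm Social Costs.}
For a desirable facility on the line and $p\ge1$, Feigenbaum, Sethuraman and Ye~\cite{FSY} show that the median achieves the optimal deterministic ratio $2^{1-1/p}$. Hastings~\cite{Has} and Chan, Lin and Wang~\cite{CLW2} study the coordinate-wise median in higher dimensions.

\section{Preliminaries}\label{sec:model}

A \emph{profile} $\bx=(x_1,\dots,x_n)\in[0,1]^n$ lists the locations of $n$ agents. A deterministic mechanism $f$ assigns a point of $[0,1]$ to each profile, and a randomized mechanism assigns a random point. When the profile is understood, we write
\[
\bu(y)=\bigl(|x_i-y|\bigr)_{i=1}^n,\qquad \bc(y)=\bigl(1-|x_i-y|\bigr)_{i=1}^n
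\]
for the utility and cost vectors of a facility at $y$. Inequalities between vectors are coordinatewise.

A mechanism is SP if, whatever the others report, no agent can strictly raise her (expected) utility by misreporting. It is \emph{group strategyproof} (GSP) if no nonempty set of agents can misreport so that all its members strictly gain. Using costs in place of utilities gives the same two notions.

\subsection{$L_p$-aggregated Objectives}

For a nonnegative vector $v$, let $\|v\|_p=(\sum_i v_i^p)^{1/p}$ for $0<p<\infty$, and let $\|v\|_\infty=\max_i v_i=\lim_{p\to\infty}\|v\|_p$. These functions are continuous, positively homogeneous and nondecreasing in each coordinate. Note that $\rho_p=\|(2,1)\|_p$.

\paragraph{Social utility objectives.}
Let $\SU_p(y,\bx)=\|\bu(y)\|_p$. For $\alpha<\infty$, a deterministic mechanism $f$ is an \emph{$\alpha$-approximation} if $\SU_p(y,\bx)\le\alpha\,\SU_p(f(\bx),\bx)$ for all $\bx$ and $y$. The same definition applies to the minimum and to the geometric mean of the entries of $\bu(y)$, which are the cases $p=-\infty$ and $p\to0^+$ of~\cite{CLW}.

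\paragraph{Social cost objectives.}
Let $\SC_p(y,\bx)=\|\bc(y)\|_p$. Here $f$ is an $\alpha$-approximation if $\SC_p(f(\bx),\bx)\le\alpha\,\SC_p(y,\bx)$ for all $\bx$ and $y$.

\subsection{SP and GSP Mechanisms}

The following lemma takes the place of the characterization.

\begin{lemma}\label{lem:key}
Let $f$ be a deterministic SP mechanism for two agents, and put $a=f(1,1)$, $b=f(0,0)$ and $h=(b-a)/2$. Then every output of $f$ lies in $[a,b]$. Moreover, if $0<\eps<h$, there are a profile $\bx$ and a point $z\in\{a,b\}$ such that, with the agents listed in a suitable order,
\begin{equation}\label{eq:key}
\bu(f(\bx))\le(2\eps,\;h+\eps)\qquad\text{and}\qquad \bu(z)=(2h,\;h-\eps).
\end{equation}
\end{lemma}

\begin{proof}
An agent at $0$ wants the facility as far right as possible, so by SP, changing a report to $0$ never moves the facility left. Likewise, changing a report to $1$ never moves it right. Hence, for all $x_1,x_2$,
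\begin{equation}\label{eq:chain}
a\le f(x_1,1)\le f(x_1,x_2)\le f(0,x_2)\le b .
\end{equation}

Let $\ell=\frac{a+b}{2}-\eps$ and $r=\frac{a+b}{2}+\eps$. The output $f(\ell,r)$ cannot equal both $a$ and $b$. Suppose first that $f(\ell,r)\ne b$, and let $y=f(0,r)$.
\begin{itemize}
\item At $(\ell,r)$, agent~1 strictly prefers $b$ to every other point of $[a,b]$, and she can obtain $y$ by reporting $0$. So $y<b$.
\item At $(0,r)$, agent~2 can obtain $b$ by reporting $0$. So $|y-r|\ge b-r$.
\end{itemize}
Together these force $y\le 2r-b=a+2\eps$. By~\eqref{eq:chain},
\[
a\le f(a,r)\le y\le a+2\eps<r ,
\]
so $\bx=(a,r)$ and $z=b$ satisfy~\eqref{eq:key}.

The case $f(\ell,r)\ne a$ is the mirror image, with the agents exchanged and the report $1$ in place of $0$. It gives $b\ge f(\ell,b)\ge f(\ell,1)\ge b-2\eps>\ell$. We take $\bx=(\ell,b)$ and $z=a$, and list agent~2 first.
\end{proof}

We state our lower bounds for two agents. They extend to $n=2k$ agents by a standard argument (see~\cite{LSWZ}). Given a deterministic SP mechanism $f$, let $g(x_1,x_2)$ be its output when the first $k$ agents report $x_1$ and the rest report $x_2$. If the reports in one block change from $x$ to $x'$ one at a time, no step increases the distance from $x$ to the facility. So $g$ is SP. Replicating the agents multiplies each objective by a constant, so $g$ inherits the approximation guarantee of $f$.

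We now turn to the mechanisms. Let $L=\{i:x_i\le\frac12\}$ and $R=\{i:x_i>\frac12\}$, and let $n_1=|L|$ and $n_2=|R|$. Our approximation proofs use only that $x_i\le\frac12$ on $L$ and $x_i\ge\frac12$ on $R$. We may therefore reflect the segment and exchange $L$ with $R$, regardless of how ties are broken.

\begin{mechanism}[Majority Vote~\cite{CYZ}]\label{mec:mv}
Output $1$ if $n_1>n_2$, and $0$ otherwise.
\end{mechanism}

The second mechanism is not needed for the Main Theorem.

\begin{mechanism}[Mechanism~4 of~\cite{CLW}]\label{mec:rand}
For $0<p<\infty$, put $t=2^p$ and $D=n_1^2+n_2^2+2tn_1n_2$. Output $0$ and $1$ with respective probabilities
\[
P_0=\frac{n_2(n_2+tn_1)}{D},\qquad P_1=\frac{n_1(n_1+tn_2)}{D}.
\]
For $p=\infty$, use the limits as $t\to\infty$, which give a fair coin when $n_1,n_2>0$.
\end{mechanism}

\begin{lemma}\label{lem:gsp}
Both mechanisms are GSP.
\end{lemma}

\begin{proof}
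Each outputs an endpoint, and the probability $q$ of the endpoint $1$ is a nondecreasing function of $n_1$. This is clear for Majority Vote. For Mechanism~\ref{mec:rand}, we have $q=0$ if $n_1=0$ and $q=1$ if $n_2=0$, and otherwise
\begin{equation}\label{eq:odds}
\frac{P_1}{P_0}=\frac{t+n_1/n_2}{t+n_2/n_1}.
\end{equation}
An agent at $x$ has expected utility $x+q(1-2x)$. Only agents in $L$ gain from a larger $q$, and their misreports cannot increase $n_1$. Only agents in $R$ gain from a smaller $q$, and their misreports cannot decrease $n_1$.
\end{proof}

\section{$L_p$ Social Utilities}\label{sec:su}

Section~\ref{sec:norm} covers $0<p\le\infty$, and Section~\ref{sec:min} covers the minimum and the geometric mean. For a fixed profile and finite $p>0$, write $U(y)=\sum_i|x_i-y|^p$.

\subsection{$L_p$ Norms and Quasi Norms}\label{sec:norm}

\begin{theorem}\label{thm:su-upper}
For $0<p\le\infty$, Majority Vote is a $\rho_p$-approximation for the $L_p$ social utility.
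\end{theorem}

\begin{proof}
By symmetry, assume that the output is $0$ and $n_1\le n_2$. Let $p<\infty$ and $y\in[0,1]$. The point $0$ is best possible for every agent in $R$, and every agent in $L$ contributes at most $1$ to $U(y)$. Thus
\begin{equation}\label{eq:count}
U(y)\le U(0)+n_1 .
\end{equation}
Every agent in $R$ contributes at least $2^{-p}$ to $U(0)$, so $n_1\le n_2\le2^pU(0)$. Hence $U(y)\le(2^p+1)U(0)$. Take $p$-th roots, and let $p\to\infty$ for the case $p=\infty$.
\end{proof}

The matching lower bound is read off from Lemma~\ref{lem:key}.

\begin{theorem}\label{thm:su-lower}
Let $0<p\le\infty$. If a deterministic SP mechanism for two agents is an $\alpha$-approximation for the $L_p$ social utility, then $\alpha\ge\rho_p$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key}. If $h=0$, the mechanism always outputs $a$. Its social utility at $(a,a)$ is then $0$ while the optimum is positive, a contradiction. So $h>0$, and~\eqref{eq:key} gives
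\begin{equation}\label{eq:ratio}
\|(2h,\;h-\eps)\|_p\le\alpha\,\|(2\eps,\;h+\eps)\|_p\qquad(0<\eps<h).
\end{equation}
Letting $\eps\to0$ gives $h\rho_p\le\alpha h$.
\end{proof}

Inequality~\eqref{eq:count} also gives a short analysis of the randomized mechanism, recovering the estimates behind Theorem~3 of~\cite{CLW}. The argument for (i) replaces an explicit optimization and a derivative computation. The closing calculations in (ii) and (iii) are those of~\cite{CLW}, but we need no partition of the agents into groups.

\begin{theorem}\label{thm:rand}
Let $Y$ be the output of Mechanism~\ref{mec:rand} on $\bx$. Put $S=\SU_p(Y,\bx)$ and $\OPT=\max_y\SU_p(y,\bx)$.
\begin{enumerate}
\item[(i)] If $0<p<1$, then $\OPT\le2^{1/p}\,\E[S^p]^{1/p}\le2^{1/p}\,\E[S]$.
\item[(ii)] If $1\le p<\infty$, then $\OPT\le\bigl(\frac{2^p+1}{2^{p-1}+1}\bigr)^{1/p}\,\E[S^p]^{1/p}$.
\item[(iii)] If $p=\infty$, then $\OPT\le\frac43\,\E[S]$.
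\end{enumerate}
\end{theorem}

\begin{proof}
If $n_1n_2=0$, the output is best possible for every agent, so assume $n_1,n_2>0$. For finite $p$, put $A=\E[S^p]=P_0U(0)+P_1U(1)$.

(i) By symmetry, let $n_1\le n_2$. Since $t\ge1$, \eqref{eq:odds} gives $n_1/n_2\le P_1/P_0\le1$, that is, $n_1/n\le P_1\le\frac12$. Fix $y\in[0,1]$. If $U(0)\ge U(1)$, then $2A\ge U(0)+U(1)\ge U(y)$, because $|x_i-y|\le\max(x_i,1-x_i)$. Otherwise $A\ge U(0)$. Since $x^p+(1-x)^p\ge1$ on $[0,1]$, we also have
\[
A\ge P_1\bigl(U(0)+U(1)\bigr)\ge nP_1\ge n_1 .
\]
Adding these two bounds and using~\eqref{eq:count} again gives $2A\ge U(y)$. This proves the first inequality, and the second is Jensen's.

(ii) The function $U$ is convex, so it is maximized at an endpoint, which by symmetry we take to be $0$. From $U(0)\le n_1/t+n_2$, $U(1)\ge n_1/t$ and $D\ge(2t+2)n_1n_2$, we get
\[
\frac{A}{U(0)}\ge P_0+P_1\frac{n_1}{n_1+tn_2}=1-\frac{tn_1n_2}{D}\ge1-\frac{t}{2t+2}=\frac{2^{p-1}+1}{2^p+1}.
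\]

(iii) One endpoint is optimal, and the other has maximum utility at least $\frac12\ge\frac12\OPT$. A fair coin therefore yields at least $\frac34\OPT$.
\end{proof}

The definition in~\cite{CLW} evaluates a lottery by $\E[S]$, whereas the proof there estimates $\E[S^p]^{1/p}$ for finite $p$. For $1<p<\infty$, the bound in (ii) is false with $\E[S]$ in place of $\E[S^p]^{1/p}$. Indeed, at the profile $(\frac12,1)$, (ii) holds with equality and $S$ is not constant, so $\E[S]<\E[S^p]^{1/p}$. This distinction does not affect deterministic mechanisms.

\subsection{Minimum Utility and Geometric Mean}\label{sec:min}

\begin{theorem}\label{thm:unbounded}
No deterministic SP mechanism for two agents has a finite approximation ratio for the minimum or for the geometric mean of the utilities.
\end{theorem}

\begin{proof}
Both objectives are nondecreasing in each utility. For an $\alpha$-approximation, the proof of Theorem~\ref{thm:su-lower} therefore gives $h>0$ and~\eqref{eq:ratio}, with $\|\cdot\|_p$ replaced by the objective. As $\eps\to0$, the left side tends to $h$ or $\sqrt2\,h$ and the right side tends to $0$, a contradiction.
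\end{proof}

\section{$L_p$ Social Costs}\label{sec:sc}

Both deterministic arguments carry over to costs. For a fixed profile and finite $p>0$, write $C(y)=\sum_i(1-|x_i-y|)^p$.

\begin{theorem}\label{thm:sc-upper}
For $0<p\le\infty$, Majority Vote is a $\rho_p$-approximation for the $L_p$ social cost.
\end{theorem}

\begin{proof}
Assume again that the output is $0$ and $n_1\le n_2$. Let $p<\infty$ and $y\in[0,1]$. The point $0$ is best possible for every agent in $R$, and every agent in $L$ contributes at most $1$ to $C(0)$. Thus
\[
C(0)\le C(y)+n_1 .
\]
At least $n_1$ agents are within distance $\frac12$ of $y$: those in $L$ if $y\le\frac12$, and those in $R$ otherwise. Each contributes at least $2^{-p}$ to $C(y)$, so $n_1\le2^pC(y)$. Hence $C(0)\le(2^p+1)C(y)$. Take $p$-th roots, and let $p\to\infty$ for the case $p=\infty$.
\end{proof}

\begin{theorem}\label{thm:sc-lower}
Let $0<p\le\infty$. If a deterministic SP mechanism for two agents is an $\alpha$-approximation for the $L_p$ social cost, then $\alpha\ge\rho_p$.
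\end{theorem}

\begin{proof}
At the profiles $(1,1)$ and $(0,0)$ the optimal cost is $0$, and only the opposite endpoint attains it. So $a=0$, $b=1$ and $h=\frac12$ in Lemma~\ref{lem:key}. Subtracting the vectors in~\eqref{eq:key} from $(1,1)$ gives
\[
\bigl\|(1-2\eps,\;\tfrac12-\eps)\bigr\|_p\le\|\bc(f(\bx))\|_p\le\alpha\,\|\bc(z)\|_p=\alpha\bigl(\tfrac12+\eps\bigr)\qquad(0<\eps<\tfrac12).
\]
Letting $\eps\to0$ gives $\rho_p/2\le\alpha/2$.
\end{proof}

Lemma~\ref{lem:gsp}, Theorems~\ref{thm:su-upper}, \ref{thm:su-lower} and \ref{thm:unbounded}--\ref{thm:sc-lower}, and the extension to even $n$ after Lemma~\ref{lem:key} together prove the Main Theorem.

\section{Conclusion}

The optimal deterministic ratio for one obnoxious facility on a segment can be found without describing all SP mechanisms. Up to scaling and an arbitrarily small error, a nonconstant deterministic SP mechanism for two agents must somewhere choose the utilities $(0,1)$ although $(2,1)$ is available. Counting shows that Majority Vote never loses more than the resulting factor $\|(2,1)\|_p$.

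Lemma~\ref{lem:key} relies on the output being a single point, and it does not narrow the gaps between the randomized bounds of~\cite{CLW}. A version for lotteries would be a natural next step.

\end{document}
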